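# When Can Coarse Labels Replace Fine Ones? A Dimension Dichotomy under Arbitrary Unknown Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

An overall rating is cheaper than scores on $K$ separate criteria, but it is only one number. For a linear model of the criteria on $d$ features, Xu, Jha, Singh and Wilder showed that ratings formed with unknown linear weights save less than a fraction $1/K$ of the annotation budget, at any price. We study their problem when the rating depends on the criteria through an arbitrary unknown law, subject only to a first-order regularity condition. The outcome is decided by the Hausdorff dimension of the feature distribution. For almost every fine map, ratings have no first-order value below dimension $K$. Above dimension $K$, if no hyperplane has positive mass, they inform exactly $r(d-K)$ of the $dK$ parameters, where $r$ counts the response directions on which the rating depends. A weighted average has $r=1$, while a soft minimum or a diverse pool of annotators has $r=K$. In that case only $K^2$ parameters require fine labels, and the ceiling on the saving becomes $1-K/d$. The proof rests on a general position theorem for slices of measures that needs no manifold structure. We also give the exact break-even price, an online policy that attains the optimal leading risk coefficient, and a matching local asymptotic minimax lower bound.

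## 1 Introduction

Suppose we want to predict how a model's response scores on each of $K$ criteria. We can pay an expert to score every criterion, or pay much less for a single overall rating. How much of the expert's work can the ratings replace?

Xu, Jha, Singh and Wilder (2026) answered this question when the criteria are linear in $d$ features and the rating is a noisy weighted average with unknown weights. They found the break-even price and an optimal online policy. They also found a low ceiling: even free ratings save at most a fraction $(d-K+1)/(dK)<1/K$ of the budget. They list nonlinear aggregation, annotator-dependent weights and unknown noise levels as open directions.

Each of these is typical of real ratings. One safety failure can outweigh every other criterion, annotators have different priorities, and the rating may be a single thumbs-up. Allowing such behavior has two opposing effects. The rating now responds to different criteria on different examples, so it might inform all of them. But a completely unknown aggregator can also explain away changes in the fine map, so the rating might inform none of them.

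We show that both extremes occur, and that the intrinsic dimension of the features decides between them. With an unknown aggregator, the only constraint on the ratings is that examples with equal criterion vectors are rated alike. What matters is therefore the conditional distribution of the features given the criterion vector, which we call a *slice*. Ratings inform the directions in which the slices extend.

If the features have a density on $\mathbb R^d$, the slices obviously extend in all $d-K$ available directions. Learned features, however, may lie on a set of much smaller dimension. We prove that an arbitrarily small excess of dimension over $K$ is enough. For instance, take $K=5$ and a distribution of dimension $5.01$ in $\mathbb R^{1000}$ that gives no mass to hyperplanes. Almost every slice spans all $995$ available directions.

**Summary of Contributions.**

- **A dichotomy for the value of coarse labels (Theorem 5).** Below dimension $K$, buying only fine labels is first-order optimal at every price. Above dimension $K$, the ceiling on the saving is exactly $r(d-K)/(dK)$, where $r$ is the rank of the aggregator. The $1/K$ ceiling is thus special to rank one. For incoherent high-dimensional features, large savings already occur at price ratios that do not depend on $d$ (Proposition 6).
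- **A general position theorem for measures (Theorem 2).** Suppose a measure gives no mass to hyperplanes or to $K$-dimensional manifolds. Then almost every slice of codimension $K$ is either a single point or spans its entire fiber.
- **Optimal online adaptation (Theorem 7).** One policy attains the local minimax coefficient for every regular aggregator whenever the criterion vector has a density. It does not know the rating noise, and it needs no smoothness of the feature distribution or of its slices.

## 2 Related Works

**Cost-aware supervision.** The acquisition model, the risk criterion and the separation of design and estimation streams come from Xu et al. (2026). Their work builds on multiresponse design (Sagnol, 2011) and multifidelity estimation (Peherstorfer et al., 2016). With linear aggregation, their answer depends on the features only through the covariance. Auxiliary labels are also known to help by revealing a shared representation, under assumptions on task relatedness or diversity (Robinson et al., 2020; Tripuraneni et al., 2021). Our question is when one rating of unknown form provides enough diversity by itself.

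**Multi-index models.** The coarse labels follow a multi-index model (Li, 1991), whose sample complexity under Gaussian features is studied by Damian et al. (2025). The efficient score used below is known (Newey and Stoker, 1993; Ma and Zhu, 2013), and Ma and Zhu attain the efficiency bound under smoothness conditions on densities and conditional means. We determine the rank of the information for singular feature distributions, and we use fine labels to attain the bound without those conditions. One-step estimation with an estimated score follows Bickel (1982), and our score criterion is of the type introduced by Cox (1985). Proposition 6 uses the two-copy method of Diaconis and Freedman (1984) and Hall and Li (1993).

**Projections and slices of measures.** The theorems of Marstrand and Mattila give the dimension of typical projections and slices (Mattila, 1995, Chapters 9 and 10), but a slice's dimension does not determine its span. Almost sure injectivity below dimension $K$ is due to Alberti et al. (2019) and Barański et al. (2020). For irreducible algebraic varieties, nondegeneracy of general linear sections is classical (Harris, 1992, Lecture 18). Theorem 2 is an analogue for measures, which to our knowledge is new. Our Lemma 3 is close to the rectifiability criterion of Tasso (2022) for measures with atomic slices, and its first step is the argument of Mickle and Radó (1958). Lemma 4 adapts the tangent-plane argument behind the classical trisecant lemma. Orponen, Shmerkin and Wang (2024) prove related quantitative results on radial projections, which we do not use.

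## 3 Problem Setup

### 3.1 Problem Formulation

Let $d>K\ge1$. The unknown fine map $\Theta\in\mathbb R^{d\times K}$ has rank $K$, and an example with features $x\sim\mu$ has criterion vector $z=\Theta^\top x$.

A fine query costs $c_{\rm F}$ and returns $z+\mathcal N(0,\sigma^2I_K)$. A coarse query costs $c_{\rm C}$ and returns a real label $Y$ whose conditional density given $x$ is $p(y\mid z)$. Densities are taken with respect to a $\sigma$-finite measure $dy$, so $Y$ may be discrete. We call $p$ the *aggregator* and treat it as unknown. Write $q_z=\sqrt{p(\cdot\mid z)}\in L^2(dy)$. An instance is a pair $\vartheta=(\Theta,q)$.

### 3.2 Key Quantities

**Definition 1 (Risk).** If $\widehat\Theta_b$ is the estimate at budget $b$, then $L_b=\mathbb E\|\widehat\Theta_b-\Theta\|_F^2$ and $\mathfrak R_T=\sum_{b\le T}L_b$.

**Definition 2 (Local neighborhood).** The set $\mathcal U_\epsilon$ consists of the instances $(\Theta',q')$ with
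$$\|\Theta'-\Theta\|_F+\sup_z\|q'_z-q_z\|_{L^2}+\operatorname{Lip}(q'-q)\le\epsilon .$$

**Definition 3 (Dimension).** The features have *dimension below $K$* if $\mu(E)=1$ for some Borel set $E$ of Hausdorff dimension less than $K$. They have *dimension above $K$* if $\mu(E)=0$ for every Borel set $E$ of Hausdorff dimension at most $K$.

A measure *charges* a set if it gives that set positive mass.

### 3.3 Assumptions

**Assumption 1 (Features).** The features are i.i.d. and bounded, with $\mathbb E[xx^\top]=I_d$. Unlabeled examples are free, and we treat $\mu$ as known.

With this normalization, $L_b$ is the prediction risk for the criterion vector.

**Assumption 2 (Aggregator).** The map $z\mapsto q_z$ is Lipschitz from $\mathbb R^K$ to $L^2(dy)$. It is continuously differentiable on an open set that contains $\Theta^\top x$ almost surely.

This allows any Lipschitz $C^1$ function of the criteria, observed with Gaussian noise or through a logistic link. It allows weighted averages with random weights and Gaussian noise. When $z$ has a density, it also allows a noisy minimum, maximum or median.

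**Assumption 3 (Protocol).** Each query concerns a fresh, independent example. Its resolution is chosen from the past data before the features are seen. The costs and $\sigma^2$ are known, and the costs, $\sigma^2$, $\mu$ and $K$ stay fixed as $b\to\infty$.

## 4 Static Allocation under Arbitrary Aggregation

### 4.1 Cost-Optimal Resolution Mix

Let $s(y,z)=2\nabla_zq_z(y)/q_z(y)$ be the score of the aggregator. It satisfies $\mathbb E[s\mid z]=0$. Define
$$J(z)=\mathbb E[ss^\top\mid z],\qquad \Sigma(z)=\operatorname{Cov}(x\mid z),\qquad r=\operatorname{rank}\mathbb E J(z).$$
Both matrix functions are bounded, and we call $r$ the *rank of the aggregator*. The efficient score of a coarse label is $(x-\mathbb E[x\mid z])s^\top$. Its covariance is the operator on $d\times K$ matrices given by
$$\mathcal I H=\mathbb E\big[\Sigma(z)\,H\,J(z)\big]. \tag{1}$$

Put $\rho=c_{\rm F}\sigma^2/c_{\rm C}$. For a coarse spending share $\eta\in[0,1)$, define
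$$\Phi(\eta)=c_{\rm F}\sigma^2\operatorname{tr}\big((1-\eta)I+\eta\rho\,\mathcal I\big)^{-1},\qquad \Phi^\star=\min_\eta\Phi(\eta),\qquad G=1-\frac{\Phi^\star}{\Phi(0)}. \tag{2}$$
Section 5 proves that $\Phi^\star/b$ is the optimal first-order risk in both dimension regimes. The gain $G$ is therefore the fraction of the all-fine budget that is saved at a given target risk.

**Proposition 1 (Break-even price).** The function $\Phi$ has a unique minimizer $\eta^\star$, and $\eta^\star\le1-K/d$. It is positive if and only if
$$\rho\;\mathbb E\big[\operatorname{tr}J(z)\,\operatorname{tr}\Sigma(z)\big]>dK. \tag{3}$$
The gain is nondecreasing in $\rho$ and tends to $\operatorname{rank}(\mathcal I)/(dK)$ as $\rho\to\infty$.

*Proof.* If $\lambda_j$ are the eigenvalues of $\mathcal I$, then $\Phi(\eta)=c_{\rm F}\sigma^2\sum_j(1-\eta+\eta\rho\lambda_j)^{-1}$. Since $\Sigma(z)\Theta=0$, at least $K^2$ eigenvalues vanish. Hence $\Phi$ is strictly convex and diverges at $1$, and comparison with $\eta=0$ gives $K^2/(1-\eta^\star)\le dK$. The derivative at zero is a positive multiple of $dK-\rho\operatorname{tr}\mathcal I$, which gives (3). The sum is nonincreasing in $\rho$ and is at least $\dim\ker\mathcal I$. It tends to that value when $\eta=\rho^{-1/2}$ and $\rho\to\infty$. ∎

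### 4.2 The Geometry of Slices

The ceiling on the gain depends on the rank of $\mathcal I$, and hence on $\Sigma(z)$. The next theorem concerns only $\mu$.

**Theorem 2 (General position of slices).** Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, and let $1\le K<d$. Write the law of $z=\Theta^\top x$ as $P^{\rm ac}+P^{\rm sing}$, its absolutely continuous and singular parts. For Lebesgue-almost every $\Theta$:

**(a)** $\Sigma(z)=0$ for $P^{\rm sing}$-almost every $z$.

**(b)** If $\mu$ charges no affine hyperplane and no $K$-dimensional $C^1$ submanifold, then $\Sigma(z)$ has range exactly $\ker\Theta^\top$ for $P^{\rm ac}$-almost every $z$.

Appendix A shows that neither hypothesis in (b) can be dropped.

**Proof roadmap.** Part (a) is a short differentiation argument. For (b), suppose that a positive fraction of the slices span less than their fibers. We sample enough points from such a slice to span it, add auxiliary points from the fiber, and project $\mu$ centrally from all but one of the slice points. The image is a measure on $\mathbb R^{K+1}$ that many lines meet in essentially one point. Lemma 3 shows that such a measure charges a $K$-dimensional manifold. Lemma 4 shows that projecting from typical points cannot create such a manifold. Appendix B.4 gives the details.

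For a unit vector $e$, let $T(x,e,\delta)$ be the closed $\delta$-neighborhood of the line $x+\mathbb Re$. Given a measure $m$ on $\mathbb R^{K+1}$, call the pair $(x,e)$ *isolated* if, as $\delta\downarrow0$,
$$m\big(T(x,e,\delta)\big)=O(\delta^K),\qquad m\big(T(x,e,\delta)\setminus B(x,t)\big)=o(\delta^K)\quad\text{for every }t>0.$$
Call a measure *diffuse* if it charges no $K$-dimensional $C^1$ submanifold.

**Lemma 3 (Isolated lines).** Let $m$ be a finite, compactly supported, diffuse measure on $\mathbb R^{K+1}$. The isolated pairs form a null set for the product of $m$ and surface measure on the sphere.

**Lemma 4 (Projection from a point).** Let $n\ge K+2$, and let $m$ and $\nu$ be finite measures on real projective space $\mathbb P^n$. Suppose $m$ is diffuse and $\nu$ charges no hyperplane. For $\nu$-almost every $y$, the image of $m$ under the central projection $\pi_y:\mathbb P^n\setminus\{y\}\to\mathbb P^{n-1}$ is diffuse.

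### 4.3 Value of Coarse Supervision

**Theorem 5 (Dimension dichotomy).** Under Assumption 1, the following holds for every $\Theta$ outside a Lebesgue-null set that depends only on $\mu$, and for every aggregator satisfying Assumption 2.

**(i)** If the features have dimension below $K$, then $\mathcal I=0$, and $G=0$ at every price.

**(ii)** If the features have dimension above $K$ and $\mu$ charges no affine hyperplane, then $z$ has a density and
$$\operatorname{rank}\mathcal I=r(d-K),\qquad \lim_{\rho\to\infty}G=\frac rK\Big(1-\frac Kd\Big). \tag{4}$$
In particular, if $r=K$, the only fine-only directions are the $K^2$ directions $\Theta M$ with $M\in\mathbb R^{K\times K}$.

*Proof.* In case (i), $z$ lies in a set of dimension less than $K$. Its law is therefore singular, and Theorem 2(a) applies.

In case (ii), $z$ has a density for almost every $\Theta$, by fact (F3) in Appendix B.1. By Theorem 2(b), $\Sigma(z)$ has range $\ker\Theta^\top$ almost surely. Let $\Pi$ be the orthogonal projection onto that space. Then $\langle H,\mathcal IH\rangle=\mathbb E\|\Sigma(z)^{1/2}HJ(z)^{1/2}\|_F^2$ vanishes exactly when $\Pi HJ(z)=0$ almost surely, that is, when $\Pi H\,\mathbb EJ(z)=0$. These are $r(d-K)$ independent linear conditions. Proposition 1 gives the limit. ∎

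**Aggregators.** Suppose that $z$ has a density and that the rating has additive Gaussian noise.

- A fixed weighted average has $r=1$.
- The soft minimum $-\log\sum_ke^{-z_k}$ has $r=K$, because $\sum_ka_ke^{-z_k}$ vanishes only on a null set when $a\ne0$.
- Suppose each rating is $w^\top z$ plus noise, with $w$ drawn afresh from an unknown law on the simplex. Then $r=K$ whenever $\mathbb E[ww^\top]$ is invertible. Indeed, if $J(z)a=0$ on a set of positive Lebesgue measure, then $a^\top\nabla_z\mathbb E[Y^2\mid z]=2a^\top\mathbb E[ww^\top]z$ vanishes on that set, so $a=0$.

Disagreement alone can therefore remove the $1/K$ ceiling, even if every annotator is linear, is anonymous, and rates only once.

**Features.** Let $x=\varphi(u)$ have invertible covariance, where $u$ has a density on a connected open set and $\varphi$ is bounded and real analytic. A frozen tanh network is an example. Analyticity implies that $\mu$ charges no hyperplane. If the Jacobian of $\varphi$ has rank greater than $K$ at one point, then some $K+1$ features have a joint density. Case (ii) then applies, however wide the network is.

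The limit in (4) does not say how cheap the ratings must be. The next result answers that question for incoherent features in high dimension.

**Proposition 6 (Gain at a fixed price).** Fix $\rho$ and a Lipschitz aggregator $q$ that is $C^1$ off a closed null set. Let $d\to\infty$. Suppose that Assumption 1 holds, that $|x|^2=d$, and that an independent copy $x'$ satisfies
$$\mathbb E|\langle x,x'\rangle|^3=o(d^2),\qquad \mathbb E\big[(|x-x'|^2/d)^{-K}\big]=O(1).$$
Let $\Theta$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $\bar J$ be the mean of $J$ under $\mathcal N(0,I_K)$. Then, in probability,
$$1-G\;\longrightarrow\;\inf_{0\le\eta<1}\frac1K\operatorname{tr}\big((1-\eta)I_K+\eta\rho\bar J\big)^{-1}.$$

The uniform distribution on the sphere satisfies these conditions. If the rating is the worst criterion plus $\mathcal N(0,\sigma^2)$ noise, then $\bar J=I_K/(K\sigma^2)$ and the limit is $\min\{1,Kc_{\rm C}/c_{\rm F}\}$. With five criteria and ratings fifty times cheaper than fine labels, the saving is $90\%$. A fixed weighted average cannot save more than $20\%$ at any price.

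## 5 Online Adaptation

The efficient score involves $\mathbb E[x\mid\Theta^\top x]$. For general $\mu$, this quantity need not be continuous in $\Theta$, so inserting a pilot estimate is unsafe. We restore continuity by adding noise on the scale of the pilot's error.

Given a pilot $\widetilde\Theta$ and a bandwidth $h$, attach to each coarse example an independent vector $\xi$, uniform on $[-\sqrt3,\sqrt3]^K$. Define
$$\tilde z=\widetilde\Theta^\top x+h\xi,\qquad \bar x=x-\mathbb E[x\mid\tilde z],\qquad \bar\xi=\xi-\mathbb E[\xi\mid\tilde z]. \tag{5}$$
The pilot is held fixed in these expectations, so they can be computed from $\mu$.

For a function $\psi(y,z)$, let $\|\psi\|_*=\sup|\psi|+\operatorname{Lip}_z\psi$, and let $\|\psi\|_2$ be its $L^2$ norm under $\vartheta$. Let $\psi_1,\psi_2,\dots$ enumerate the sines and cosines on $\mathbb R^{1+K}$ with rational frequencies, scaled so that $\|\psi_l\|_*\le1$. Their span is dense in $L^2$ of every Borel probability measure. *Guarded least squares* on $N$ fine labels returns the least squares estimate if the Gram matrix is at least $(N/2)I$, and zero otherwise.

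**Algorithm 1 (Jittered estimate-and-track).** For each sufficiently large $m$, epoch $m$ spends the budget between $2^m$ and $2^{m+1}$ as follows.

1. Buy a design block of $n=\lceil2^{m/2}\rceil$ labels of each resolution. Fit a pilot to its fine labels by guarded least squares. Form (5) for its coarse labels, with $h=n^{-1/4}$.
2. Let $L=\lceil\log n\rceil$. For each $k\le K$, choose $\hat s_k$ among the functions $\psi=\sum_{l\le L}u_l\psi_l$ with $\|u\|_1\le L$ to minimize
$$\frac1n\sum_i\Big[\psi(Y_i,\tilde z_i)^2+\frac2h\,\bar\xi_{ik}\,\psi(Y_i,\tilde z_i)\Big].$$
3. Let $\widehat{\mathcal I}$ be the empirical second moment of $\bar x_i\hat s(Y_i,\tilde z_i)^\top$. Let $\hat\eta$ minimize (2) over $[0,1-K/d]$, with $\widehat{\mathcal I}$ in place of $\mathcal I$.
4. Spend the rest of the epoch on estimation labels, using a deterministic schedule that keeps coarse spending within $O(1)$ of the share $\hat\eta$.

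At budget $b$, let $N_{\rm F}$ and $N_{\rm C}$ count all estimation labels so far. Fit $\widetilde\Theta$ to the fine ones by guarded least squares, and form (5) for the coarse ones with $h=b^{-1/2}$. Using the last completed design block, output
$$\widehat\Theta_b=\widetilde\Theta+\big(N_{\rm F}\sigma^{-2}I+N_{\rm C}\widehat{\mathcal I}\big)^{-1}\sum_{i=1}^{N_{\rm C}}\bar x_i\,\hat s(Y_i,\tilde z_i)^\top. \tag{6}$$
Until the first design block is complete, output zero.

**Theorem 7 (First-order optimal online adaptation).** Under Assumptions 1–3, every policy and estimator satisfy
$$\lim_{R\to\infty}\liminf_{b\to\infty}\sup_{\vartheta'\in\mathcal U_{R/\sqrt b}}b\,L_b(\vartheta')\ge\Phi^\star. \tag{7}$$
If $z$ has a density, then for every $R$, Algorithm 1 satisfies
$$\lim_{b\to\infty}\sup_{\vartheta'\in\mathcal U_{R/\sqrt b}}\big|b\,L_b(\vartheta')-\Phi^\star\big|=0. \tag{8}$$
In particular, $\mathfrak R_T=(\Phi^\star+o(1))\log T$. If $\mathcal I=0$, then (8) holds for all-fine guarded least squares.

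The lower bound is therefore attained in both cases of Theorem 5.

**Proof roadmap.** The residuals in (5) are exactly orthogonal to every function of $\tilde z$. Lemma 8 uses this to linearize the estimating function in (6), without any convergence rate for $\hat s$. Lemma 9 applies the same expansion to show that the design blocks are consistent. The lower bound applies the van Trees inequality to smooth tilts of the aggregator.

**Lemma 8 (Jitter expansion).** Suppose $z$ has a density, and fix $R$. Let $\widetilde\Theta=\Theta+hH$ with $\|H\|_F\le R$. Let $\mathbb E'$ denote expectation under an instance $(\Theta+hH',q')\in\mathcal U_{Rh}$. The following hold as $h\downarrow0$, uniformly over these choices.

**(a)** $\bar x\to x-\mathbb E[x\mid z]$ and $\bar\xi\to\xi$ in $L^2$.

**(b)** Let $\zeta$ be either residual and let $\zeta_0$ be its limit. For every $\psi$,
$$h^{-1}\mathbb E'[\zeta\,\psi(Y,\tilde z)]=\mathbb E\Big[\zeta_0\,\big((H'-H)^\top x-\xi\big)^{\!\top}s(Y,z)\,\psi(Y,z)\Big]+o(1)\|\psi\|_2+O(h)\|\psi\|_*.$$

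**(c)** If $\|\hat s-s\|_2\to0$ and $h\|\hat s\|_*\to0$, then the second moment of $\bar x\,\hat s(Y,\tilde z)^\top$ under $\mathbb E'$ tends to $\mathcal I$.

**Lemma 9 (Design blocks).** Suppose $z$ has a density. There is a deterministic sequence $\epsilon_n\to0$ such that, uniformly over instances in $\mathcal U_{n^{-1/4}}$, a design block of size $n$ satisfies
$$\|\hat s-s\|_2+\|\widehat{\mathcal I}-\mathcal I\|+|\hat\eta-\eta^\star|\le\epsilon_n$$
with probability $1-O(n^{-1/5})$.

## 6 Discussion and Conclusion

The fact that a rating is a single number does not by itself limit its value. When the aggregator is unknown, the limit is set by its rank and by whether the features have more degrees of freedom than there are criteria. With a full-rank aggregator and dimension above $K$, ratings inform everything except a $K\times K$ change of coordinates among the criteria. Below dimension $K$, the unknown aggregator absorbs all of their first-order information. Appendix A describes what these results leave open.

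## Appendix Roadmap

Appendix A discusses limitations. Appendix B.1 states the standard facts that we use. Appendices B.2–B.4 prove the geometric results, B.5 proves Proposition 6, and B.6–B.8 prove the online results.

## A Limitations and Extensions

**The critical dimension.** Theorem 2(b) fails for measures on $K$-dimensional manifolds. Take $K=1$, $d\ge3$ and $x=(t,t^2,\dots,t^d)$, with $t$ uniform on $[-1,1]$. For $\Theta$ near the second coordinate vector, $z$ is strictly convex in $t$. It has a density, but each slice has at most two points. Theorem 5 does not cover dimension exactly $K$, or mixtures of the two regimes.

**Mass on hyperplanes.** Let $d\ge K+2$, and let $\mu$ be uniform on two small $(d-1)$-dimensional discs in parallel hyperplanes. For an open set of $\Theta$, the two discs have disjoint images and $\Sigma(z)$ has rank $d-K-1$. Proposition 1 and Theorem 7 still apply to such features after whitening, but (4) can fail.

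**Asymptotics and modeling.** Our guarantees are first order. The cumulative remainder is $o(\log T)$, whereas Xu et al. obtain $O(1)$ in their parametric model. For a discrete distribution with very large support, Theorem 5(i) may describe only very large budgets. We also assume a linear fine map, a known feature distribution, and ratings that depend on the features only through the criteria.

## B Proof Details

### B.1 Standard Facts

Let $v_K$ be the volume of the unit ball of $\mathbb R^K$, and let $P$ be a finite Borel measure on $\mathbb R^K$.

**(F1)** As $\delta\downarrow0$, the ratio $P(B(z,\delta))/(v_K\delta^K)$ converges Lebesgue-almost everywhere to the density of $P^{\rm ac}$. It tends to infinity $P^{\rm sing}$-almost everywhere. Its limit is therefore positive $P$-almost everywhere. The $P$-averages of an integrable function over these balls converge to that function $P$-almost everywhere (Mattila, 1995, Chapter 2).

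**(F2)** If $\limsup_{\delta\downarrow0}\delta^{-K}P(B(z,\delta))\le M$ on a Borel set $A$, then $P(A)\le C_KM|A|$, where $|A|$ is Lebesgue measure. The same holds on the $K$-sphere with surface measure (Mattila, 1995, Theorem 6.9).

**(F3)** If $\mu$ has compact support and $\iint|x-x'|^{-K}d\mu\,d\mu<\infty$, then $\Theta^\top x$ has a density for almost every $\Theta$ (Mattila, 1995, Theorem 9.7). The conclusion extends to dimension above $K$. Indeed, the points of lower local dimension at most $K$ form a set of Hausdorff dimension at most $K$. So the sets $\{x:\mu(B(x,t))\le jt^{K+1/j}\text{ for all }t\}$, for $j\ge1$, cover $\mu$-almost every point, and the restriction of $\mu$ to each has finite energy.

**(F4)** A Lipschitz function on $\mathbb R^K$ agrees with a $C^1$ function outside a set of arbitrarily small Lebesgue measure (Federer, 1969, 3.1.16).

### B.2 Proof of Lemma 3

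Suppose the isolated pairs have positive measure. Then for some $M$, so does the Borel set $\mathcal G$ of isolated pairs satisfying $m(T(x,e,\delta))\le M\delta^K$ for all $\delta>0$. Let $\mathcal G_x$ be its section at $x$. We will show that $m$ charges a $C^1$ graph.

**Step 1: narrow cones have little mass.** For $t>0$, let $\lambda_{x,t}$ be the image of $t^{-K}m|_{B(x,t)\setminus\{x\}}$ under $y\mapsto(y-x)/|y-x|$. Write $S(e,\alpha)$ for the open spherical cap of radius $\alpha$ about $e$. The points of $B(x,t)$ that map into this cap lie in $T(x,e,t\alpha)$. Hence
$$\lambda_{x,t}(S(e,\alpha))\le M\alpha^K\qquad(e\in\mathcal G_x). \tag{9}$$
By isolation, the part of $\lambda_{x,t}$ coming from $|y-x|\ge t'$ has density zero at every point of $\mathcal G_x$. By (F2), that part gives no mass to $\mathcal G_x$. Letting $t'\downarrow0$ gives $\lambda_{x,t}(\mathcal G_x)=0$.

Let $F\subset\mathcal G_x$ be compact, and let $e\in F$ be a density point of $F$. For $u\in S(e,\alpha)\setminus F$, put $d_u=\operatorname{dist}(u,F)\le\alpha$. The Vitali covering lemma gives disjoint caps $S(u,d_u/2)$ whose fivefold enlargements cover $S(e,\alpha)\setminus F$. The disjoint caps lie in $S(e,2\alpha)\setminus F$, and each enlargement lies in a cap of radius $4d_u$ centered in $F$. Using (9) and $\lambda_{x,t}(F)=0$, we get
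$$\lambda_{x,t}(S(e,\alpha))\le M\sum(4d_u)^K\le CM\,|S(e,2\alpha)\setminus F|=o(\alpha^K).$$
This bound does not depend on $t$. Exhausting $\mathcal G_x$ by compact sets shows that, for almost every $(x,e)\in\mathcal G$,
$$\lim_{\alpha\downarrow0}\ \sup_{t>0}\ \alpha^{-K}\lambda_{x,t}(S(\pm e,\alpha))=0. \tag{10}$$
Both signs are allowed because $\mathcal G_x=-\mathcal G_x$.

**Step 2: the mass in a tube is concentrated at one height.** By the theorems of Fubini and Egorov, there are a direction $e$ and a compact set $A$ such that $m(A)>0$, $A\times\{e\}\subset\mathcal G$, and (10) holds uniformly over $x\in A$. Let $\omega(\alpha)\to0$ be the uniform bound, and let $P_e$ be the orthogonal projection onto $e^\perp$.

Apply (F1) to the image of $m|_A$ under $P_e$. This gives $c>0$ and a set $A'\subset A$ of positive mass and diameter less than $1$ such that
$$m\big(A\cap T(x,e,\delta)\big)\ge c\delta^K\qquad(x\in A',\ 0<\delta\le1).$$

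Fix such a tube $T$. Let $y_1$ and $y_2$ be lowest and highest points of $A\cap T$ in the direction $e$, and let $\ell$ be their difference in height. Suppose $\ell\ge4\delta$. Every point of $A\cap T$ lies at least $\ell/2$ above $y_1$ or at least $\ell/2$ below $y_2$. In the first case it lies in $B(y_1,2\ell)$, and its direction from $y_1$ lies in $S(e,5\delta/\ell)$. The second case is symmetric. Therefore
$$c\delta^K\le2(2\ell)^K(5\delta/\ell)^K\,\omega(5\delta/\ell)=2\cdot10^K\delta^K\,\omega(5\delta/\ell).$$
It follows that $\ell\le N\delta$, for a constant $N$ that does not depend on the tube.

**Step 3: the graph.** For $x,x'\in A'$, let $\delta$ decrease to $|P_e(x-x')|$. Step 2 gives $|\langle e,x-x'\rangle|\le N|P_e(x-x')|$, so $A'$ lies in a Lipschitz graph over $e^\perp$. The image of $m|_A$ under $P_e$ is absolutely continuous, by (F2) and the definition of $\mathcal G$. By (F4), $m$ charges a $C^1$ graph, which contradicts diffuseness. ∎

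### B.3 Proof of Lemma 4

Let $M$ and $M'$ be $(K+1)$-dimensional $C^1$ submanifolds that meet at $x$ with different tangent spaces. Some local defining function of $M'$ then has nonzero differential along $M$ at $x$. Near $x$, the intersection therefore lies in a $K$-dimensional $C^1$ submanifold. Countably many such neighborhoods cover all such points. Since $m$ is diffuse, $M$ and $M'$ have the same tangent space at $m$-almost every point of $M\cap M'$.

Choose countably many $(K+1)$-dimensional $C^1$ submanifolds $M_i$ whose union $U$ has the largest possible mass. For $x\in U$, let $\tau(x)$ be the projective tangent plane at $x$ of the first $M_i$ containing $x$. For any other such submanifold $M$, maximality gives $m(M\setminus U)=0$. Thus $M$ has tangent plane $\tau(x)$ at $m$-almost all of its points.

Suppose the image of $m$ under $\pi_y$ charges a $K$-dimensional submanifold $N$. Since $\pi_y$ is a submersion, $\pi_y^{-1}(N)$ is a $(K+1)$-dimensional $C^1$ submanifold of positive mass. It is a cone with vertex $y$, so each of its tangent planes contains $y$. Hence
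$$m\{x\in U:y\in\tau(x)\}>0. \tag{11}$$
Each $\tau(x)$ lies in a hyperplane because $K+1<n$, so $\nu(\tau(x))=0$. By Fubini's theorem, (11) holds only for a $\nu$-null set of $y$. ∎

### B.4 Proof of Theorem 2

Write $\mu(\cdot\mid z)$ for the conditional law of $x$ given $\Theta^\top x=z$.

**Part (a).** Let $B$ be a closed ball with rational center and radius, and let $x\notin B$. If $\Theta$ has standard Gaussian entries, then
$$\mathbb E_\Theta\,\mu\{x'\in B:|\Theta^\top(x'-x)|\le\delta\}\le C\delta^K/\operatorname{dist}(x,B)^K.$$
Apply Fatou's lemma and Fubini's theorem. For almost every $\Theta$, for $\mu$-almost every $x$, and for all such balls $B\not\ni x$,
$$\liminf_{\delta\downarrow0}\ \delta^{-K}\mu\{x'\in B:|\Theta^\top(x'-x)|\le\delta\}<\infty .$$
By (F1), the same ratio with $\mathbb R^d$ in place of $B$ tends to infinity for almost every $x$ lying over the singular part. Also by (F1), the quotient of the two ratios tends to $\mu(B\mid\Theta^\top x)$. This conditional probability is therefore zero for every such $B$, and the slice is the point mass at $x$.

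**Part (b), Step 1: homogeneous coordinates.** Identify $x$ with $(1,x)\in\mathbb R^{d+1}$, so that $\mu$ charges no linear hyperplane. Put $\Xi=(-z,\Theta^\top)\in\mathbb R^{K\times(d+1)}$. For a finite, compactly supported measure $\nu$ on $\mathbb R^{d+1}$, define
$$\nu_\Xi=\lim_{\delta\downarrow0}\ (v_K\delta^K)^{-1}\,\nu|_{\{y:\,|\Xi y|\le\delta\}}$$
whenever this weak limit exists. The set where it exists is Borel, and so is the map $\Xi\mapsto\nu_\Xi$.

Let $f_\Theta$ be the density of $P^{\rm ac}$, and apply (F1) to a countable dense family of continuous functions. For every $\Theta$ and Lebesgue-almost every $z$, this gives $\mu_\Xi=f_\Theta(z)\mu(\cdot\mid z)$. When this measure is nonzero, the linear span of its support has dimension $1+\operatorname{rank}\Sigma(z)$.

Put $D=d-K$. The range of $\Sigma(z)$ always lies in $\ker\Theta^\top$. So if (b) fails, there are an integer $1\le i\le D$ and a Borel set $\mathcal B$ of rank-$K$ matrices, of positive Lebesgue measure, on which the support of $\mu_\Xi$ spans exactly $i$ dimensions.

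**Step 2: exchanging the order of sampling.** Let $\nu^1=\dots=\nu^i=\mu$, and let $\nu^{i+1},\dots,\nu^D$ be Lebesgue measure on the unit ball of $\mathbb R^{d+1}$. The slices of the latter measures are uniform on the unit ball of $\ker\Xi$, which has dimension $D+1$.

Let $\Omega$ be the open set of tuples $(\Xi,y_1,\dots,y_D)$ in which the $y_a$ are linearly independent. Let $\mathcal E\subset\Omega$ be the Borel set on which
$$\Xi\in\mathcal B\qquad\text{and}\qquad\operatorname{supp}\mu_\Xi\subset\operatorname{span}(y_1,\dots,y_D).$$
For $\Xi\in\mathcal B$, $i$ independent draws from the normalized measure $\mu_\Xi$ span its support with positive probability. The remaining draws then preserve linear independence almost surely. Thus $\mathcal E$ has positive measure under $d\Xi\prod_a\nu^a_\Xi(dy_a)$.

Let $\mathcal L_y$ be Lebesgue measure on the linear space $\{\Xi:\Xi y_1=\dots=\Xi y_D=0\}$. Let $V(y)$ be the volume of the parallelepiped spanned by the $y_a$. We claim that, as measures on $\Omega$,
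$$d\Xi\prod_a\nu^a_\Xi(dy_a)\ \le\ V(y)^{-K}\,\mathcal L_y(d\Xi)\prod_a\nu^a(dy_a). \tag{12}$$
Let $\phi\ge0$ be continuous with compact support in $\Omega$. By Fatou's lemma and Fubini's theorem, its integral under the left side is at most
$$\liminf_{\delta\downarrow0}\int\prod_a\nu^a(dy_a)\ (v_K\delta^K)^{-D}\int_{\max_a|\Xi y_a|\le\delta}\phi\,d\Xi .$$
The linear map $\Xi\mapsto(\Xi y_1,\dots,\Xi y_D)$ has Jacobian $V(y)^K$. The normalized inner integral therefore converges boundedly to $V(y)^{-K}\int\phi\,d\mathcal L_y$. This proves (12) for such test functions, hence for open sets, and hence for Borel sets by outer regularity. In particular, $\mathcal E$ has positive measure under the right side of (12).

**Step 3: projecting from the sampled points.** Choose $y_D,y_{D-1},\dots,y_2$ one at a time. At each stage, the choices for which the remaining section of $\mathcal E$ has positive measure form a set of positive $\nu^a$-measure. The projection of $\nu^a$ from the points already chosen charges no hyperplane. By Lemma 4, we can therefore also require that the projection of $\mu$ remains diffuse. There are $D-1$ projections, leading from $\mathbb P^d$ to $\mathbb P^{K+1}$, so the dimension condition of Lemma 4 holds each time. If $D=1$, there is nothing to choose.

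Let $Q:\mathbb R^{d+1}\to\mathbb R^{K+2}$ be a linear surjection with kernel $\operatorname{span}(y_2,\dots,y_D)$. Write $Qy=t(y)\,(1,\pi(y))$ with $\pi(y)\in\mathbb R^{K+1}$. This is possible for $\mu$-almost every $y$, because $\{t=0\}$ is a hyperplane.

Put $Z=\operatorname{supp}\mu\cap\{|t|\ge c\}$. Take $c>0$ so small that the pairs $(\Xi,y_1)$ in the remaining section of $\mathcal E$ with $y_1\in Z$ still have positive measure. Let $m$ be the image of $\mu|_Z$ under $\pi$. It is finite, compactly supported and diffuse.

**Step 4: many lines are isolated.** Take one of these pairs $(\Xi,y_1)$. Since $\Xi$ annihilates $y_1,\dots,y_D$, there is a unique $A\in\mathbb R^{K\times(K+1)}$, of rank $K$, such that
$$\Xi y=t(y)\,A\big(\pi(y)-\pi(y_1)\big)\qquad\text{whenever }t(y)\neq0.$$
Let $e$ be a unit vector spanning $\ker A$. If $y\in Z$ and $\pi(y)\in T(\pi(y_1),e,\delta)$, then $|\Xi y|\le C\delta$. Since $\mu_\Xi$ exists, this tube has $m$-mass $O(\delta^K)$.

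For any $t'>0$, the compact set $\{y\in Z:|\pi(y)-\pi(y_1)|\ge t'\}$ is disjoint from $\operatorname{span}(y_1,\dots,y_D)$, so it is $\mu_\Xi$-null. By the portmanteau theorem, it contributes $o(\delta^K)$ to the mass of the tube. Thus $(\pi(y_1),e)$ is isolated.

For fixed $y_1$, the map $\Xi\mapsto A$ is a linear isomorphism onto $\mathbb R^{K\times(K+1)}$. The kernel of a standard Gaussian matrix is uniformly distributed, so a set of matrices $A$ of positive measure yields a set of directions of positive measure. The isolated pairs therefore have positive measure, which contradicts Lemma 3. ∎

### B.5 Proof of Proposition 6

Put $m(z)=\mathbb E[x\mid z]$. After vectorization,
$$\mathcal I-\bar J\otimes I_d=\mathbb E_x\big[(J(z)-\bar J)\otimes xx^\top\big]-\mathbb E_x\big[J(z)\otimes m(z)m(z)^\top\big].$$
We show that both terms have expected nuclear norm $o(d)$.

**First term.** For fixed $x$ and $x'$, the vectors $z=\Theta^\top x$ and $z'=\Theta^\top x'$ are standard Gaussian with correlation $\langle x,x'\rangle/d$. Expanding the bounded function $J$ in Hermite polynomials gives
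$$\big|\mathbb E_\Theta\langle J(z)-\bar J,\,J(z')-\bar J\rangle\big|\le C|\langle x,x'\rangle|/d.$$
The expected squared Frobenius norm of the first term is therefore at most $C\,\mathbb E|\langle x,x'\rangle|^3/d=o(d)$. Its nuclear norm is at most $\sqrt{dK}$ times its Frobenius norm.

**Second term.** Its nuclear norm is at most $C\,\mathbb E_x|m(z)|^2$. By (F3), $z$ has a density $f$ for almost every $\Theta$. Convolve $mf$ with $\mathcal N(0,tI_K)$. The squared $L^2$ norm of the result, averaged over $\Theta$, is
$$(2\pi)^{-K/2}\,\mathbb E\Big[\langle x,x'\rangle\big(2t+|x-x'|^2/d\big)^{-K/2}\Big]\le C\sqrt d,$$
by the Cauchy–Schwarz inequality and $\mathbb E\langle x,x'\rangle^2=d$. Letting $t\downarrow0$, Fatou's lemma gives $\mathbb E_\Theta\int|m|^2f^2\le C\sqrt d$. Since $|m|\le\sqrt d$, splitting at $|z|=R$ gives
$$\mathbb E_\Theta\int|m|^2f\le CR^{K/2}d^{3/4}+d\,\Pr\big(|\mathcal N(0,I_K)|>R\big).$$
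As $R$ is arbitrary, this is $o(d)$.

**Conclusion.** By the resolvent identity, $\Phi(\eta)/\Phi(0)$ converges in probability to the stated function of $\eta$, uniformly on $[0,1-\epsilon]$. For $\eta\ge1-\epsilon$, monotonicity of the matrix inverse gives $\Phi(\eta)\ge(1-\epsilon)\Phi(1-\epsilon)$. Letting $\epsilon\downarrow0$ shows that the infima converge. ∎

### B.6 Proof of Lemma 8

**Part (a).** By compactness, it suffices to consider sequences $h_n\to0$ and $H_n\to H$. Let $f(x,\xi)$ be bounded and measurable, and let $u$ be the density of $\xi$. Put
$$k^H_v(x)=f(x,v-H^\top x)\,u(v-H^\top x).$$
For every Borel set $B\subset\mathbb R^K$,
$$\mathbb E[f;\ \tilde z\in B]=\int\mathbb E\big[k_v^{H_n}(x);\ z+h_nv\in B\big]\,dv .$$
Translation is continuous in $L^1$, so $\int\mathbb E|k^{H_n}_v-k^H_v|\,dv\to0$. For each $v$, the signed measure $\mathbb E[k^H_v(x);z\in\cdot\,]$ has a Lebesgue density, so its translates by $h_nv$ converge to it in total variation. Dominated convergence now gives
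$$\mathbb E[f;\ \tilde z\in\cdot\,]\to\mathbb E[f;\ z\in\cdot\,]\quad\text{in total variation.}$$

Apply this to $f$ and to the constant $1$. For every bounded continuous $g$, it follows that
$$\mathbb E\big|\mathbb E[f\mid\tilde z]-g(\tilde z)\big|\to\mathbb E\big|\mathbb E[f\mid z]-g(z)\big| .$$
The right side can be made arbitrarily small by the choice of $g$, and $g(\tilde z)\to g(z)$ boundedly. Thus $\mathbb E[f\mid\tilde z]\to\mathbb E[f\mid z]$ in $L^1$, and in $L^2$ by boundedness. Taking $f$ to be a coordinate of $x$ or of $\xi$ proves (a).

**Part (b).** Put $z'=z+hH'^\top x$ and $e=(z'-\tilde z)/h=(H'-H)^\top x-\xi$. Since $\mathbb E[\zeta\mid\tilde z]=0$, subtracting $\int\psi(y,\tilde z)q'_{\tilde z}(y)^2dy$ from $\psi(Y,\tilde z)$ does not change $\mathbb E'[\zeta\psi]$. Factoring the difference of squares gives
$$h^{-1}\mathbb E'[\zeta\,\psi(Y,\tilde z)]=\mathbb E\Big[\zeta\,\Big\langle\frac{q'_{z'}-q'_{\tilde z}}h,\ \psi(\cdot,\tilde z)\,(q'_{z'}+q'_{\tilde z})\Big\rangle_{L^2(dy)}\Big]. \tag{13}$$
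For $u\in\{z',\tilde z\}$ and for every $H$, of any size, the Lipschitz bounds give
$$\big\|\psi(\cdot,\tilde z)q'_u-\psi(\cdot,z)q_z\big\|_{L^2}\le Ch(1+\|H\|_F)\|\psi\|_*,\qquad \big\|q'_{z'}-q'_{\tilde z}\big\|_{L^2}\le Ch(1+\|H\|_F). \tag{14}$$
When $\|H\|_F\le R$, replacing the second argument of the inner product in (13) by $2\psi(\cdot,z)q_z$ therefore costs $O(h)\|\psi\|_*$.

Almost surely, $q$ is $C^1$ near $z$. Also $\operatorname{Lip}(q'-q)\le Rh$. Hence $(q'_{z'}-q'_{\tilde z})/h-e^\top\nabla q_z\to0$ in $L^2(dy)$, almost surely and boundedly, and uniformly over the allowed $H$, $H'$ and $q'$. By (a) and the Cauchy–Schwarz inequality, replacing $\zeta(q'_{z'}-q'_{\tilde z})/h$ by $\zeta_0\,e^\top\nabla q_z$ costs $o(1)\|\psi\|_2$. Finally, $2\langle\nabla q_z,\psi(\cdot,z)q_z\rangle=\mathbb E[s\psi\mid z]$, and $Y$ is independent of $(x,\xi)$ given $z$. This proves (b).

**Part (c).** By (a), (14) and the boundedness of $J$,
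$$\bar x\,\hat s(\cdot,\tilde z)^\top q'_{z'}\to(x-\mathbb E[x\mid z])\,s(\cdot,z)^\top q_z$$
in $L^2$ jointly over $(x,\xi,y)$. The second moments therefore converge. ∎

### B.7 Proof of Lemma 9

The features are bounded, so the guard in least squares fails with exponentially small probability. Otherwise the error is conditionally Gaussian. Consequently, on $N$ labels, $\sqrt N(\widetilde\Theta-\Theta')$ has bounded moments of every order and second moment tending to $\sigma^2I$. Both statements hold uniformly over bounded $\Theta'$.

In particular, the design pilot is within $2h$ of $\Theta$ with probability $1-O(n^{-1/2})$. Condition on such a pilot, so that Lemma 8 applies.

The objective in Step 2 and the operator in Step 3 are quadratic in the dictionary coefficients. Their coefficients are $O(L^2)$ empirical averages, each of variance $O(1/(nh^2))=O(n^{-1/2})$. By Chebyshev's inequality, all of these averages are within $n^{-1/8}$ of their means with probability $1-O(L^2n^{-1/4})$. On that event, both quantities are within $O(L^2n^{-1/8})$ of their means, uniformly over the admissible functions.

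Every admissible $\psi$ has $\|\psi\|_*\le L$. Apply (14), and apply Lemma 8(b) with $\zeta=\bar\xi$. Since $\xi$ is independent of $(x,Y)$ with mean zero and identity covariance, the objective equals
$$\|\psi-s_k\|_2^2-\|s_k\|_2^2+o(1)(1+\|\psi\|_2),$$
uniformly in $\psi$ and with a deterministic $o(1)$. The admissible sets increase to a dense subspace of $L^2$, so $\|\hat s_k-s_k\|_2=o(1)$.

Lemma 8(c) now gives $\widehat{\mathcal I}=\mathcal I+o(1)$. The plug-in version of $\Phi$ then converges uniformly on $[0,1-K/d]$, where $\Phi$ has the unique minimizer $\eta^\star$. Hence $\hat\eta=\eta^\star+o(1)$. ∎

### B.8 Proof of Theorem 7

**Upper bound.** When $\mathcal I=0$, we have $\Phi^\star=dKc_{\rm F}\sigma^2$, and the claim follows from the least squares facts in B.7. Now suppose $z$ has a density. All estimates below are uniform over $\vartheta'\in\mathcal U_{R/\sqrt b}$.

Let $\mathcal A_b$ be the event that the conclusion of Lemma 9 holds for every completed design block with $2^m\ge\sqrt b$. Its complement has probability $O(b^{-1/20})$. The earlier epochs and all design blocks together cost $O(\sqrt b)$. On $\mathcal A_b$, therefore,
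$$\frac{N_{\rm F}}{b\sigma^2}\to\alpha:=\frac{1-\eta^\star}{c_{\rm F}\sigma^2},\qquad \frac{N_{\rm C}}b\to\gamma:=\frac{\eta^\star}{c_{\rm C}},\qquad \widehat{\mathcal I}\to\mathcal I,\qquad\|\hat s-s\|_2\to0 .$$
Put $\mathcal J=\alpha I+\gamma\mathcal I$, so that $\operatorname{tr}\mathcal J^{-1}=\Phi^\star$.

Given the design data, the counts are fixed and the estimation labels are independent. Condition also on the fine estimation data, and put $H=\sqrt b(\widetilde\Theta-\Theta)$ and $H'=\sqrt b(\Theta'-\Theta)$. The summands in (6) are then i.i.d. On $\mathcal A_b$, and uniformly over bounded $H$, Lemma 8 shows that they have mean $b^{-1/2}(\mathcal I(H'-H)+o(1))$ and covariance $\mathcal I+o(1)$. Thus the conditional mean and covariance of $\sqrt b(\widehat\Theta_b-\Theta')$ are
$$\alpha\mathcal J^{-1}(H-H')+o(1)\qquad\text{and}\qquad\gamma\mathcal J^{-1}\mathcal I\mathcal J^{-1}+o(1). \tag{15}$$

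It remains to justify taking expectations. For large $b$, every design history has $N_{\rm F}\ge cb$ and $\|\hat s\|_*=O(\log b)$. By (13) and (14), the conditional second moment of $\sqrt b(\widehat\Theta_b-\Theta')$ is always at most
$$C(1+\|H\|_F)^4(1+\|\hat s\|_2)^2.$$
Given the design data, $H$ has bounded moments of all orders. The complement of $\mathcal A_b$ therefore contributes $O(b^{-1/20}\log^2b)$, and on $\mathcal A_b$ the displayed bound is uniformly integrable. On $\mathcal A_b$, the second moment of $H-H'$ tends to $\alpha^{-1}I$. So (15) gives
$$bL_b\to\operatorname{tr}\big(\mathcal J^{-1}(\alpha I+\gamma\mathcal I)\mathcal J^{-1}\big)=\Phi^\star.$$
This proves (8). Summing over $b$ gives the statement about $\mathfrak R_T$.

**Lower bound.** Fix $L$, put $\psi=(\psi_1,\dots,\psi_L)$, and consider the aggregators
$$p_v(y\mid z)\propto p(y\mid z)\exp\big(v^\top\psi(y,z)\big),\qquad v\in\mathbb R^L.$$
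For small $t$, a parameter $(\Theta',v)$ within distance $t$ of $(\Theta,0)$ defines an instance in $\mathcal U_{C_Lt}$. At $(\Theta,0)$, the information of a coarse label is the quadratic form
$$\mathcal Q(H,v)=\mathbb E\big(x^\top Hs+v^\top(\psi-\mathbb E[\psi\mid z])\big)^2 .$$
Since $x$ and $Y$ are independent given $z$, this splits as
$$\mathcal Q(H,v)=\langle H,\mathcal IH\rangle+\mathbb E\big(\mathbb E[x\mid z]^\top Hs+v^\top(\psi-\mathbb E[\psi\mid z])\big)^2.$$
The function $\mathbb E[x\mid z]^\top Hs$ has conditional mean zero given $z$, and the dictionary has dense span. Given $\epsilon>0$, we can therefore choose $L$ and a linear map $H\mapsto v(H)$ such that
$$\mathcal Q(H,v(H))\le\langle H,\mathcal IH\rangle+\epsilon\|H\|_F^2. \tag{16}$$

The root density of a coarse observation is a Lipschitz function of $(\Theta',v)$ with values in $L^2(\mu\otimes dy)$. The likelihood therefore has a version that is absolutely continuous on almost every coordinate line, with centered scores at almost every parameter. By Assumption 2 and dominated convergence, the root density minus its linearization at $(\Theta,0)$ has Lipschitz constant tending to zero on shrinking balls. So the information is at most $\mathcal Q+\omega(t)I$ almost everywhere on the ball of radius $t$, where $\omega(t)\to0$ as $t\to0$.

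Put a smooth prior with Fisher information at most $C_Lt^{-2}I$ on this ball. The policy's choices contribute no parameter-dependent factor to the likelihood, and the scores of successive labels are martingale differences. Let $\bar N_{\rm F}$ and $\bar N_{\rm C}$ be the expected counts under the prior. The averaged information of the history, plus that of the prior, is then at most the form
$$\bar N_{\rm F}\sigma^{-2}\|H\|_F^2+\bar N_{\rm C}\mathcal Q(H,v)+C_L\big(b\,\omega(t)+t^{-2}\big)\big(\|H\|_F^2+|v|^2\big).$$

The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the trace of the $\Theta$ block of the inverse of this form. That block is the inverse of the form obtained by minimizing over $v$. Bound the minimum by its value at $v(H)$, use (16), and use $c_{\rm F}\bar N_{\rm F}+c_{\rm C}\bar N_{\rm C}\le b$. After enlarging $C_L$, we obtain
$$\sup_{\mathcal U_{C_Lt}}bL_b\ \ge\ \min_{0\le\eta\le1}\operatorname{tr}\Big(\frac{1-\eta}{c_{\rm F}\sigma^2}I+\frac\eta{c_{\rm C}}\mathcal I+\Big[\frac\epsilon{c_{\rm C}}+C_L\omega(t)+\frac{C_L}{bt^2}\Big]I\Big)^{-1}.$$
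Take $t=R/(C_L\sqrt b)$. Let $b\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. By monotonicity in the bracketed term and compactness of $[0,1]$, the right side tends to $\Phi^\star$. This proves (7). ∎
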